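\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
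\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\ReQU}{\mathrm{ReQU}}
\newcommand{\Int}{\operatorname{int}}

\title{\LARGE \textbf{Activated Control Barrier Functions with Constant-Factor Optimal Safe Sets under Bounded Acceleration, in Convex Bodies and, at Moderate Speed, Among Disjoint Round Obstacles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs control barrier functions (CBFs) for position constraints that respect a bound $a$ on acceleration and whose safe sets are within a constant factor of the viability kernel.
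The CBFs are soft minima of finitely many explicit functions derived from activated backstepping.
For a double integrator in any convex body, in any dimension and with any norm bounding the acceleration, the safe set contains every viable state once its velocity is scaled by $1/10$.
For Euclidean bounds in $\R^p$, every factor below $p^{-1/4}$ is also attained.
The Euclidean construction extends to nonconvex compact sets with Lipschitz boundary and reach at least $R$, such as fields of disjoint obstacles of radius $R$ with arbitrarily narrow gaps.
In the plane, it attains the factor $2/3$ for speeds up to $\sqrt{aR/2}$.
These guarantees exclude an arbitrarily thin boundary layer of positions.
We also show that the underlying look-ahead test fails when both the relative degree and the dimension are at least three.
Finally, we apply the results to a friction-limited vehicle with nonzero speed.
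\end{abstract}

\section{INTRODUCTION}

Control barrier functions (CBFs)~\cite{ames} keep a system inside a safe set while leaving it free to pursue other tasks.
Their usefulness depends on the size of that set.
When inputs are bounded, the largest candidate is the {\em viability kernel}~\cite{aubin}, the set of states from which some admissible input maintains the constraints forever.
Reachability computations~\cite{choi} approximate this kernel, but their cost grows quickly with dimension.
For vehicles and robots, CBFs are therefore often written down by formula.

Several formulas handle position constraints with inputs at the acceleration level.
They include {\em high-order CBFs}~\cite{xiao}, {\em backstepping}~\cite{taylor}, and {\em stopping-distance CBFs}~\cite{breedenrobust}.
{\em Activated backstepping} was suggested in~\cite{ong} and established by Gacsi, Cohen, and Molnar~\cite{gacsi}.
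It enlarges the backstepping safe set by penalizing only motion toward the boundary, and it is valid for one constraint and unbounded inputs.
Bounded inputs and multiple constraints are treated for boxes in~\cite{cortez} and for unions of polytopes in~\cite{alyaseen}, where all positions are kept and velocities are reduced through a gain.
Closest to this paper, Breeden and Panagou~\cite{breeden} show that CBFs whose input gradients have nonnegative inner products can share a Euclidean input bound in $\R^p$ if each uses $1/\sqrt{p}$ of it.
When that hypothesis fails, they add constraints iteratively.
To our knowledge, no earlier explicit CBF has a bound on its loss relative to the viability kernel that is uniform over constraint shapes.

The main contribution of this paper is two constructions with such a bound.
The first applies activated backstepping to {\em every} ball of a fixed radius that touches the constraint set from outside.
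Most of these constraints may be redundant for positions, but after activation they prevent conflicts among the others.
This gives near-optimal safe sets in low dimension, including nonconvex sets at moderate speed (Theorem~\ref{theo:round}).
The second couples the activated constraints through the shortest time to collision.
For convex bodies, it loses only a universal factor, regardless of the dimension, the number of faces, and the norm that bounds the acceleration (Theorem~\ref{theo:convex}).
We compare with existing designs on a narrowing lane, identify an obstruction at relative degree three (Theorem~\ref{theo:three}), and apply the results to a kinematic bicycle.

\section{BACKGROUND}

\subsection{Control Barrier Functions under Input Bounds}

Consider a smooth control-affine system:
\begin{equation}
    \dot{\bx} = \bff(\bx) + \bg(\bx)\bu, \quad \bu \in \cU(\bx),
    \label{eq:system}
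\end{equation}
and a continuously differentiable function $h$ on an open set $\cD$, whose {\em safe set} ${\cS = \{\bx \in \cD : h(\bx) \geq 0\}}$ is closed in the state space.
We write ${\dot{h}(\bx,\bu)}$ for its derivative along~\eqref{eq:system}.

\begin{definition}[cf.~\cite{ames,gacsi}]
The function $h$ is a {\em CBF} if there are ${\alpha>0}$ and an open set $\cE$ with ${\cS \subset \cE \subset \cD}$ such that:
\begin{equation}
    \sup_{\bu \in \cU(\bx)} \dot{h}(\bx,\bu) > -\alpha h(\bx), \quad \forall \bx \in \cE.
    \label{eq:CBF}
\end{equation}
\end{definition}

A locally Lipschitz controller that achieves ${\dot{h} \geq -\alpha h}$ on $\cE$ renders $\cS$ forward invariant~\cite{ames}.

\subsection{Position Constraints and the Viability Kernel}

Our main results concern the double integrator:
\begin{equation}
    \dot{\by} = \bv, \quad \dot{\bv} = \bw, \quad \|\bw\| \leq a,
    \label{eq:DI}
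\end{equation}
with state ${\bx = (\by,\bv)}$, where $\|\cdot\|$ is a norm on $\R^p$ with dual norm $\|\cdot\|_*$.
Section~\ref{sec:application} transfers them to~\eqref{eq:system}.
The position must remain in a compact set ${\cY \subset \R^p}$ of diameter $D$.
We denote the distance from $\bz$ to $\cY$ by $d(\bz)$.

The viability kernel $\cV(a)$ consists of the states from which some measurable input in~\eqref{eq:DI} achieves ${\by(t) \in \cY}$ for all ${t \geq 0}$.
In time $t$, the input displaces the position by at most $at^2/2$.
Hence $\cV(a)$ is contained in the {\em look-ahead set}:
\begin{equation}
    \cA(a) = \big\{ (\by,\bv) : d(\by + t\bv) \leq at^2/2, \ \forall t \geq 0 \big\}.
    \label{eq:lookahead}
\end{equation}
This set is compact, because its states satisfy ${\by \in \cY}$ and ${\|\bv\|^2 \leq 2aD}$.
Rescaling time gives, for ${\lambda>0}$:
\begin{equation}
    (\by,\bv) \in \cA(a) \implies (\by,\lambda\bv) \in \cA(\lambda^2 a),
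    \label{eq:scaling}
\end{equation}
and the same holds for $\cV$.
We measure conservatism as follows.

\begin{definition}
A construction {\em retains the fraction $\lambda$} if, for every compact ${\cY_0 \subset \Int \cY}$, it yields a CBF for~\eqref{eq:DI} with ${\cS \subset \cY \times \R^p}$ and:
\begin{equation}
    (\by,\bv) \in \cV(a), \ \by \in \cY_0 \implies (\by,\lambda\bv) \in \cS.
    \label{eq:retain}
\end{equation}
It retains $\lambda$ {\em up to speed $V_0$} if~\eqref{eq:retain} is required only for ${\|\bv\| \leq V_0}$.
\end{definition}

\subsection{Building Blocks}

\subsubsection{Activated Backstepping CBF}
Let ${\ReLU(s) = \max\{s,0\}}$ and ${\ReQU(s) = \ReLU(s)^2}$.
For a constraint ${\psi(\by) \geq 0}$ and a virtual controller $\bkappa$ that is strictly safe for the single integrator, the {\em activated backstepping CBF (ABC)} of~\cite{gacsi} with quadratic activation is:
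\begin{equation}
    \psi(\by) - \frac{1}{2\mu}\ReQU(s), \quad s = -\nabla\psi(\by) \cdot \big(\bv - \bkappa(\by)\big),
    \label{eq:ABC}
\end{equation}
where ${\mu>0}$.
It is linked to~\eqref{eq:lookahead} by the identity:
\begin{equation}
    \psi - \frac{1}{2\mu}\ReQU(s) = \min_{t \geq 0} \Big( \psi - ts + \frac{\mu t^2}{2} \Big).
    \label{eq:legendre}
\end{equation}

\subsubsection{Soft Minimum}
A family ${\{g_i\}_{i \in I}}$ can be merged into one function by choosing a finite ${I_0 \subset I}$ and ${\beta,\gamma>0}$:
\begin{equation}
    h(\bx) = -\gamma - \frac{1}{\beta} \ln \sum_{i \in I_0} {\rm e}^{-\beta g_i(\bx)}.
    \label{eq:softmin}
\end{equation}
This device is standard; see~\cite{molnar,alan}, and see~\cite{cohen} for infinite families of constraints.
We prove the version that we need.
We call $g_i$ {\em tight} at $\bx$ if ${g_i(\bx)=0}$.

\begin{lemma} \label{lem:softmin}
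Let $I$ be a compact metric space, and let $g_i(\bx)$ and $\nabla g_i(\bx)$ be continuous in $(i,\bx)$ for $\bx$ in an open set $\cD_0$.
Let ${H = \min_i g_i}$, and let ${\cH = \{\bx \in \cD_0 : H(\bx) \geq 0\}}$ be compact.
Suppose that at each $\bx$ with ${H(\bx)=0}$ there is a $\bw$ with:
\begin{equation}
    \|\bw\| < a, \quad \dot{g}_i(\bx,\bw) > 0 \ \text{ for all tight } g_i.
    \label{eq:compatible}
\end{equation}
Then, for every compact set $\cQ$ on which ${H>0}$, some function~\eqref{eq:softmin}, restricted to a neighborhood $\cD$ of $\cH$, is a CBF for~\eqref{eq:DI} with ${\cQ \subset \cS \subset \cH}$.
\end{lemma}

\begin{proof}
There is a ${\delta>0}$ with the following property.
Each ${\bx \in \cH}$ with ${H(\bx) \leq \delta}$ admits ${\|\bw\|<a}$ such that ${\dot{g}_i(\bx,\bw) \geq \delta}$ whenever ${g_i(\bx) \leq \delta}$.
Otherwise, counterexamples for ${\delta \to 0}$ accumulate at a point with ${H=0}$.
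Testing them with the input~\eqref{eq:compatible} of that point, and taking a limit of the offending indices, gives a tight $g_i$ with ${\dot{g}_i \leq 0}$.
This is a contradiction.

Let $\cD$ be an open neighborhood of $\cH$ with compact closure in $\cD_0$.
Take ${\gamma \leq \delta/4}$ with ${2\gamma \leq \min_{\cQ} H}$.
By uniform continuity, some finite $I_0$ satisfies ${\min_{I_0} g_i \leq H + \gamma}$ on $\cD$.
For ${\beta \geq \ln|I_0|/\gamma}$ we get ${H - 2\gamma \leq h \leq H}$ on $\cD$.
Thus ${\cQ \subset \cS \subset \cH}$, and $\cS$ is compact.

If ${h(\bx)=0}$, then ${0 \leq H(\bx) \leq \delta}$, and $\dot{h}$ is the average of the $\dot{g}_i$ with weights ${{\rm e}^{-\beta(g_i-\gamma)}}$.
The indices with ${g_i>\delta}$ have total weight at most ${|I_0|{\rm e}^{-\beta\delta/2}}$, and the $\dot{g}_i$ are uniformly bounded.
For large $\beta$, the continuous function ${\sup_{\|\bw\| \leq a} \dot{h}}$ is therefore positive where ${h=0}$.
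By compactness,~\eqref{eq:CBF} holds on $\cS$ for large $\alpha$, and hence on a neighborhood of $\cS$.
\end{proof}

The difficulty lies in~\eqref{eq:compatible}: one bounded input must serve all tight constraints at once.

\section{ACTIVATED BACKSTEPPING WITH BOUNDED ACCELERATION}

\subsection{Sets with Round Obstacles}

A closed set has {\em reach at least $R$} if each point at Euclidean distance less than $R$ from it has a unique nearest point in it~\cite{federer}.

\begin{assumption} \label{assum:reach}
The norm is Euclidean, $\cY$ is the closure of a bounded open set with Lipschitz boundary, and $\cY$ has reach at least ${R>0}$.
\end{assumption}

Convex bodies, that is, compact convex sets with nonempty interior, satisfy this for every $R$.
The assumption persists if we remove finitely many open balls of radius at least $R$ whose closures are disjoint and lie in the interior.
It puts no lower bound on the widths of passages or the angles of convex corners.

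Let ${\cO = \{\bc : d(\bc) = R\}}$.
We regard each ${\bc \in \cO}$ as the center of a virtual obstacle, with:
\begin{equation}
    \psi_{\bc}(\by) = \frac{\|\by-\bc\|^2 - R^2}{2R}, \quad
    \bn_{\bc} = -\nabla\psi_{\bc} = \frac{\bc-\by}{R}.
\end{equation}
Note that ${\psi_{\bc}(\bz) \geq \|\bz-\bc\| - R \geq -d(\bz)}$.
By~\cite[Thm.~4.8]{federer}, the ray from the nearest point of $\cY$ through $\bz$ keeps that nearest point up to distance $R$.
Therefore:
\begin{equation}
    0 < d(\bz) < R \implies \exists\, \bc \in \cO : \|\bz-\bc\| = R - d(\bz).
    \label{eq:federer}
\end{equation}

There are a smooth virtual controller $\bkappa$ and ${\alpha_0>0}$ with:
\begin{equation}
    \nabla\psi_{\bc}(\by) \cdot \bkappa(\by) > -\alpha_0 \psi_{\bc}(\by), \quad \forall \by \in \cY, \ \bc \in \cO.
    \label{eq:kappa}
\end{equation}
Indeed, near each boundary point a fixed open cone of directions points into $\cY$.
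Any direction in this cone has positive product with $\nabla\psi_{\bc}$ wherever ${\psi_{\bc}=0}$.
A partition of unity yields $\bkappa$, and compactness yields $\alpha_0$.

For a small gain ${\sigma>0}$, let ${\bar{\bv} = \bv - \sigma\bkappa(\by)}$ and ${s_{\bc} = \bn_{\bc} \cdot \bar{\bv}}$.
We propose to combine the ABCs of all virtual obstacles with a speed limit $V$:
\begin{equation}
    g_{\bc} = \psi_{\bc} - \frac{1}{2\mu}\ReQU(s_{\bc}), \quad
    g_0 = V^2 - \|\bar{\bv}\|^2.
    \label{eq:roundfamily}
\end{equation}
The key fact is that the tight members of this family cannot push in nearly opposite directions.

\begin{lemma} \label{lem:acute}
Let Assumption~\ref{assum:reach} hold.
Consider a state with ${\by \in \cY}$, ${\theta' = \|\bar{\bv}\|^2/(\mu R) < 1/p}$, and ${g_{\bc} \geq 0}$ for all ${\bc \in \cO}$.
Then there is ${\bb \in \R^p}$ with:
\begin{equation}
    \|\bb\|^2 \leq \frac{p(1-\theta')}{1-p\theta'}, \quad \bb \cdot \bar{\bv} \geq 0,
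    \label{eq:b}
\end{equation}
such that ${\bn_{\bc} \cdot \bb \geq 1}$ whenever ${g_{\bc}=0}$ and ${s_{\bc}>0}$.
\end{lemma}

\begin{proof}
Translate and rescale lengths so that ${\by=\bzero}$ and ${R=1}$.
Then ${\bn_{\bc}=\bc}$.
Let ${\nu = \mu - \|\bar{\bv}\|^2 = (1-\theta')\mu}$.
By~\eqref{eq:legendre}:
\begin{equation}
    \|t\bar{\bv} - \bc\|^2 \geq 1 - \nu t^2, \quad \forall t \geq 0, \ \bc \in \cO.
    \label{eq:clearance}
\end{equation}
Let $N$ be the set of centers with ${g_{\bc}=0}$ and ${s_{\bc}>0}$.
If $N$ is empty, take ${\bb=\bzero}$.
For ${\bc \in N}$ and ${t = s_{\bc}/\mu}$ we have:
\begin{equation}
    \bc \cdot \bar{\bv} = \mu t, \quad \|\bc\|^2 = 1 + \mu t^2.
    \label{eq:tight}
\end{equation}
Thus ${\rho = \|t\bar{\bv}-\bc\|}$ satisfies ${\rho^2 = 1-\nu t^2 < 1}$.
Also ${\rho>0}$, because ${(\bc - t\bar{\bv}) \cdot \bar{\bv} = \nu t > 0}$.

First, we locate a point of $\cY$ on the obstacle centered at $\bc$.
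By~\eqref{eq:federer} and~\eqref{eq:clearance}, the distance $d(r\bar{\bv})$ avoids the interval ${(1-\rho,1)}$ for ${r \in [0,t]}$.
It is continuous and starts at zero, so ${d(t\bar{\bv}) \leq 1-\rho}$.
The set $\cY$ misses the open unit ball about $\bc$.
Only one point outside that ball is within ${1-\rho}$ of $t\bar{\bv}$, and consequently:
\begin{equation}
    \bz = \bc + (t\bar{\bv}-\bc)/\rho \in \cY.
\end{equation}

Next, take ${\bc' \in N}$ with ${t' = s_{\bc'}/\mu \leq t}$, and put ${X = \|\bc-\bc'\|^2}$.
Applying~\eqref{eq:tight} to both centers gives:
\begin{equation}
    2(\bc-\bc') \cdot (t\bar{\bv}-\bc) = \mu(t-t')^2 - X.
\end{equation}
Hence ${\|\bz-\bc'\|^2 \geq 1}$ becomes ${(1-\rho)X \leq \mu(t-t')^2}$.
Since ${1-\rho \geq (1-\rho^2)/2 = \nu t^2/2}$, we obtain:
\begin{equation}
    \|\bc-\bc'\|^2 \leq \frac{2}{1-\theta'}, \quad \forall \bc,\bc' \in N.
    \label{eq:diameter}
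\end{equation}

Finally, let $\bc_*$ be the point of least norm in the convex hull of the closure $\bar{N}$.
This hull lies in the half-space ${\bc \cdot \bar{\bv} \geq 0}$, so $\bc_*$ is a boundary point of the hull even if it is zero.
By Carath\'eodory's theorem in a supporting hyperplane, ${\bc_* = \sum_{i=1}^p \omega_i \bc_i}$ is a convex combination of $p$ points of $\bar{N}$.
The identity used in Jung's theorem, with~\eqref{eq:tight} and~\eqref{eq:diameter}, gives:
\begin{equation}
\begin{aligned}
    \|\bc_*\|^2 & = \sum_i \omega_i \|\bc_i\|^2 - \frac{1}{2} \sum_{i,j} \omega_i \omega_j \|\bc_i-\bc_j\|^2 \\
    & \geq 1 - \frac{1-1/p}{1-\theta'} = \frac{1-p\theta'}{p(1-\theta')} > 0.
\end{aligned}
\end{equation}
Minimality implies ${\bc \cdot \bc_* \geq \|\bc_*\|^2}$ on $N$, so ${\bb = \bc_*/\|\bc_*\|^2}$ has the stated properties.
\end{proof}

We now state the first main result.

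\begin{theorem} \label{theo:round}
Let Assumption~\ref{assum:reach} hold.
Let ${\mu,V>0}$ satisfy ${\theta = V^2/(\mu R) < 1/p}$ and ${K\mu < a}$, where:
\begin{equation}
    K^2 = p \max\Big\{ 1, \frac{(1-\theta)^3}{1-p\theta} \Big\}.
\end{equation}
Let ${0 < a_0 < (1-\theta)\mu}$, and let ${\cQ \subset \cA(a_0)}$ be a compact set of states with ${\by \in \Int\cY}$ and ${\|\bv\|<V}$.
Then, for all sufficiently small ${\sigma>0}$, some soft minimum~\eqref{eq:softmin} of the functions~\eqref{eq:roundfamily} is a CBF for~\eqref{eq:DI} with ${\cQ \subset \cS \subset \cY \times \R^p}$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:softmin} on ${\cD_0 = \{(\by,\bv) : d(\by)<R\}}$.
By~\eqref{eq:federer}, states in $\cH$ have ${\by \in \cY}$.
They also have ${\|\bar{\bv}\| \leq V}$, so $\cH$ is compact.
All $O(\sigma)$ terms below are uniform over these states and over $\cO$.

Fix ${\delta>0}$ with ${(1+\delta)K\mu + \delta\mu < a}$.
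At a state with ${H=0}$, take ${\theta' \leq \theta}$ and $\bb$ from Lemma~\ref{lem:acute}, let ${\nu = (1-\theta')\mu}$, and set:
\begin{equation}
    \bar{\bw} = -(1+\delta)\nu\bb - \delta\mu \frac{\bar{\bv}}{V}, \quad
    \bw = \bar{\bw} + \sigma \frac{\partial\bkappa}{\partial\by}\bv.
\end{equation}
Then ${\dot{\bar{\bv}} = \bar{\bw}}$.
The derivative of ${(1-\theta')^3/(1-p\theta')}$ has the sign of ${p-3+2p\theta'}$, so this function is largest at an endpoint of $[0,\theta]$.
Thus~\eqref{eq:b} gives ${\nu\|\bb\| \leq K\mu}$, and ${\|\bw\|<a}$ for small $\sigma$.

We check~\eqref{eq:compatible} in three cases.
If $g_0$ is tight, then ${\dot{g}_0 = -2\bar{\bv} \cdot \bar{\bw} \geq 2\delta\mu V > 0}$.
For the other two cases,~\eqref{eq:kappa} gives ${\dot{\psi}_{\bc} > -s_{\bc} - \sigma\alpha_0\psi_{\bc}}$.
If $g_{\bc}$ is tight and ${s_{\bc} \leq 0}$, then ${\psi_{\bc}=0}$ and ${\dot{g}_{\bc} = \dot{\psi}_{\bc} > 0}$.
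If $g_{\bc}$ is tight and ${s_{\bc}>0}$, then ${\psi_{\bc} = s_{\bc}^2/(2\mu)}$ and:
\begin{equation}
\begin{aligned}
    \dot{s}_{\bc} & = \bn_{\bc} \cdot \bar{\bw} - \bv \cdot \bar{\bv}/R \leq -\mu - \delta\nu + O(\sigma), \\
    \dot{g}_{\bc} & = \dot{\psi}_{\bc} - s_{\bc}\dot{s}_{\bc}/\mu > s_{\bc} \big( \delta(1-\theta) - O(\sigma) \big).
\end{aligned}
\end{equation}
The last expression is positive for small $\sigma$.

It remains to show that ${H>0}$ on $\cQ$.
For ${(\by,\bv) \in \cQ}$ and ${t \geq 0}$:
\begin{equation}
    \psi_{\bc}(\by) - t\,\bn_{\bc} \cdot \bv + \frac{t^2\|\bv\|^2}{2R} = \psi_{\bc}(\by+t\bv) \geq -\frac{a_0t^2}{2}.
\end{equation}
By~\eqref{eq:legendre}, ${\ReQU(\bn_{\bc} \cdot \bv) \leq 2\mu_0\psi_{\bc}}$ with ${\mu_0 = a_0 + \theta\mu < \mu}$.
At ${\sigma=0}$ we thus have ${g_{\bc} \geq (1-\mu_0/\mu)\psi_{\bc} > 0}$ and ${g_0>0}$ on $\cQ$.
By compactness, this persists for small $\sigma$, and Lemma~\ref{lem:softmin} applies.
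\end{proof}

\begin{corollary} \label{cor:round}
Under Assumption~\ref{assum:reach}, construction~\eqref{eq:roundfamily} retains:
\begin{itemize}
    \item[(a)] every fraction ${\lambda < p^{-1/4}}$, if $\cY$ is convex;
    \item[(b)] the fraction $2/3$ up to speed $\sqrt{aR/2}$, if ${p=2}$;
    \item[(c)] the fraction $\frac{2}{3}p^{-1/4}$ up to speed $\sqrt{aR/(2p)}$, if ${p \geq 2}$.
\end{itemize}
\end{corollary}

\begin{proof}
Use ${\cV(a) \subset \cA(a)}$, the scaling~\eqref{eq:scaling}, and Theorem~\ref{theo:round} with ${a_0 = \lambda^2a}$.
For (a), take ${\lambda^2a < \mu < a/\sqrt{p}}$, ${V > \sqrt{2aD}}$, and $R$ large.
For (b), take ${\mu = 0.7a}$ and ${V^2 = aR/4}$.
Then ${\theta = 5/14}$, ${K=\sqrt{2}}$, and ${(1-\theta)\mu = 0.45a > 4a/9}$.
For (c), take ${\mu = a/\sqrt{2p}}$ and ${\theta = 1/(2p)}$.
Then ${K<\sqrt{2p}}$ and ${(1-\theta)\mu \geq 3\mu/4 > \lambda^2a}$.
In each case the scaled speeds are below $V$.
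\end{proof}

\subsection{Convex Bodies in Any Dimension and Norm}

Let $\cY$ now be a convex body, and let the norm be arbitrary.
Its supporting half-spaces are indexed by ${\cN = \{\bn : \|\bn\|_*=1\}}$:
\begin{equation}
    \psi_{\bn}(\by) = \max_{\bz \in \cY} \bn \cdot (\bz-\by), \quad
    d(\by) = \max_{\bn \in \cN} \ReLU(-\psi_{\bn}(\by)).
    \label{eq:support}
\end{equation}
The second formula follows from separation.
By~\eqref{eq:legendre}, $\cA(\mu)$ is exactly the set where the ABCs of all these half-spaces, with ${\bkappa=\bzero}$, are nonnegative:
\begin{equation}
    \cA(\mu) = \{ \ReQU(\bn \cdot \bv) \leq 2\mu\psi_{\bn}(\by), \ \forall \bn \in \cN \}.
    \label{eq:allABC}
\end{equation}
Keeping this set invariant requires a factor $\sqrt{p}$, as in Theorem~\ref{theo:round}, even for boxes.

\begin{proposition} \label{prop:sharp}
For the Euclidean norm and any ${a<\sqrt{p}}$, there are a box ${\cY \subset \R^p}$ and a state in $\cA(1)$ from which every solution of~\eqref{eq:DI} leaves $\cA(1)$.
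\end{proposition}

\begin{proof}
Take ${\cY = \prod_j [-1,b_j]}$, ${\by=\bzero}$, and ${v_j>0}$.
Let ${d_j(t)^2 = \sum_{i \leq j} \ReQU(tv_i-b_i)}$, so that ${d_0=0}$ and ${d_p(t) = d(t\bv)}$.
Given ${d_{j-1}(t) \leq t^2/2}$, choose $v_j$ large and set:
\begin{equation}
    b_j = \max_{t \geq 0} \Big( tv_j - \sqrt{t^4/4 - d_{j-1}(t)^2} \Big) \geq v_j^2/2.
\end{equation}
Since $d_{j-1}$ grows at most linearly, the maximum is attained at some ${t_j \geq v_j/2}$.
Then ${d_j(t) \leq t^2/2}$, with equality at $t_j$.
For large $v_j$, the new coordinate contributes nothing at ${t_1,\ldots,t_{j-1}}$, and ${d_{j-1}(t_j)/d_j(t_j)}$ is small.
Hence ${(\bzero,\bv) \in \cA(1)}$, and the unit vector $\bn_j$ from the nearest point of $\cY$ to $t_j\bv$ is arbitrarily close to the $j$th basis vector.

The function ${\psi_{\bn_j}(t\bv) + t^2/2}$ attains its minimum, zero, at $t_j$.
So~\eqref{eq:allABC} is an equality for $\bn_j$, and ${\bn_j \cdot \bv = t_j>0}$.
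Suppose that a solution stays in $\cA(1)$, and let $\bw_0$ be a limit point of ${(\bv(t)-\bv)/t}$ as ${t \downarrow 0}$.
Expanding~\eqref{eq:allABC} to first order gives ${\bn_j \cdot \bw_0 \leq -1}$ for all $j$.
Thus ${a \geq p/\|\sum_j \bn_j\|}$, which is arbitrarily close to $\sqrt{p}$, a contradiction.
\end{proof}

In this example, the constraints become urgent at very different times, yet each demands braking immediately.
We remedy this by letting distant constraints wait.
They receive an allowance proportional to the shortest time to collision, and the input makes that time grow.

Translate $\cY$ so that it contains a ball of radius ${r_0>0}$ about the origin.
Take ${\bkappa(\by)=-\by}$, so that ${\bar{\bv} = \bv + \sigma\by}$.
With ${\varepsilon = \sigma r_0/144}$, define the positive activation function:
\begin{equation}
    \Theta(s) = \varepsilon + \frac{\ReQU(s) - \ReQU(s-2\varepsilon)}{4\varepsilon}.
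\end{equation}
It equals $\varepsilon$ for ${s \leq 0}$ and $s$ for ${s \geq 2\varepsilon}$.
Moreover, ${\Theta(s) \geq s}$ and ${0 \leq \Theta' \leq 1}$.
The activated approach speed $q_{\bn}$ and time to collision $T_{\bn}$ are given by:
\begin{equation}
    s_{\bn} = \bn \cdot \bar{\bv}, \quad q_{\bn} = \Theta(s_{\bn}), \quad T_{\bn} = \psi_{\bn}/q_{\bn}.
\end{equation}
We propose the following family, indexed by ${\bn,\bmm \in \cN}$:
\begin{equation}
    g_{\bn} = 10T_{\bn} - \frac{q_{\bn}}{\mu}, \quad
    g_{\bn,\bmm} = 2T_{\bn} + 46T_{\bmm} - \frac{q_{\bn}}{\mu}.
    \label{eq:convexfamily}
\end{equation}
Without the allowance $46T_{\bmm}$, the second function is a positive multiple of the smoothed ABC ${\psi_{\bn} - q_{\bn}^2/(2\mu)}$.
The first function prevents urgent constraints from using the whole allowance.

\begin{theorem} \label{theo:convex}
Let ${\cY \subset \R^p}$ be any convex body and $\|\cdot\|$ any norm.
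Let ${0 < a_0 < \mu < a/90}$, and let ${\cQ \subset \cA(a_0)}$ be a compact set of states with ${\by \in \Int\cY}$.
Then, for all sufficiently small ${\sigma>0}$, some soft minimum~\eqref{eq:softmin} of the functions~\eqref{eq:convexfamily} is a CBF for~\eqref{eq:DI} with ${\cQ \subset \cS \subset \cY \times \R^p}$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:softmin} with ${\cD_0 = \R^{2p}}$.
On $\cH$, the inequalities ${g_{\bn} \geq 0}$ give:
\begin{equation}
    \psi_{\bn} \geq q_{\bn}^2/(10\mu) > 0, \quad \forall \bn \in \cN.
    \label{eq:psilower}
\end{equation}
Thus ${\by \in \cY}$ and ${q_{\bn} \leq V}$, where ${V = \sqrt{10\mu D}}$.
In particular ${\|\bar{\bv}\| \leq V}$, and $\cH$ is compact.
Take $\sigma$ so small that:
\begin{equation}
    \sigma V \leq 2\mu/25, \quad 90\mu + \sigma(V + \sigma D) < a.
    \label{eq:sigma}
\end{equation}

First, we construct the input at a state with ${H=0}$.
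Let ${\tau = \min_{\bn} T_{\bn} > 0}$.
By~\eqref{eq:support} and~\eqref{eq:psilower}:
\begin{equation}
    d(\by + 6\tau\bar{\bv}) \leq \max_{q \geq 0} \Big( 6\tau q - \frac{q^2}{10\mu} \Big) = 90\mu\tau^2.
\end{equation}
Hence some $\bar{\bw}$ with ${\|\bar{\bw}\| \leq 90\mu}$ satisfies ${\by + 6\tau\bar{\bv} + \tau^2\bar{\bw} \in \cY}$.
Evaluating $\psi_{\bn}$ at that point gives:
\begin{equation}
    \tau^2\, \bn \cdot \bar{\bw} \leq \psi_{\bn} - 6\tau s_{\bn}, \quad \forall \bn \in \cN.
    \label{eq:push}
\end{equation}
We use ${\bw = \bar{\bw} - \sigma\bv}$.
Then ${\dot{\bar{\bv}} = \bar{\bw}}$, and ${\|\bw\|<a}$ by~\eqref{eq:sigma}.

Next, we estimate derivatives.
We have:
\begin{equation}
    \dot{q}_{\bn} = \Theta'(s_{\bn})\, \bn \cdot \bar{\bw} \leq 90\mu.
    \label{eq:qdot}
\end{equation}
Also ${\dot{\psi}_{\bn} = -s_{\bn} + \sigma\,\bn \cdot \by}$ and ${\bn \cdot \by \geq r_0 - \psi_{\bn}}$.
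With ${J_{\bn} = T_{\bn}\dot{q}_{\bn}/q_{\bn}}$, this yields:
\begin{equation}
    \dot{T}_{\bn} \geq -1 - \sigma T_{\bn} + \frac{\sigma r_0}{q_{\bn}} - J_{\bn}.
    \label{eq:Tdot}
\end{equation}
We claim that whenever ${r = T_{\bn}/\tau \leq 6}$:
\begin{equation}
    J_{\bn} \leq -r(6-r) + \frac{\sigma r_0}{2q_{\bn}}.
    \label{eq:J}
\end{equation}
If ${s_{\bn} \geq 2\varepsilon}$, then ${q_{\bn}=s_{\bn}}$ and ${\Theta'=1}$, so~\eqref{eq:push} gives ${J_{\bn} \leq -r(6-r)}$.
If ${s_{\bn} < 2\varepsilon}$, then ${\dot{q}_{\bn} \leq \psi_{\bn}/\tau^2}$.
This follows from~\eqref{eq:push} when ${s_{\bn}>0}$, and from ${\Theta'=0}$ otherwise.
Hence ${J_{\bn} \leq r^2 \leq -r(6-r) + 36}$, while ${q_{\bn} \leq 2\varepsilon}$ gives ${\sigma r_0/(2q_{\bn}) \geq 36}$.
This proves~\eqref{eq:J}.

We now verify~\eqref{eq:compatible}.
If $g_{\bn}$ or $g_{\bn,\bmm}$ is tight, then ${2T_{\bn} \leq q_{\bn}/\mu}$.
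By~\eqref{eq:sigma}, this gives ${\sigma\tau \leq \sigma T_{\bn} \leq 1/25}$.

Suppose that $g_{\bn}$ is tight.
All pair functions are nonnegative, so ${10T_{\bn} = q_{\bn}/\mu \leq 2T_{\bn} + 46\tau}$.
Hence ${1 \leq r \leq 23/4}$, and ${r(6-r) \geq 23/16}$.
Since ${\dot{q}_{\bn}/\mu = 10J_{\bn}}$,~\eqref{eq:Tdot} and~\eqref{eq:J} give:
\begin{equation}
    \frac{\dot{g}_{\bn}}{10} = \dot{T}_{\bn} - J_{\bn} \geq -\frac{26}{25} + \frac{23}{8} > 0.
\end{equation}

Suppose that $g_{\bn,\bmm}$ is tight.
Then ${T_{\bmm}=\tau}$, since otherwise another choice of $\bmm$ would make $H$ negative.
By~\eqref{eq:Tdot} and~\eqref{eq:J} with ${r=1}$, we get ${\dot{T}_{\bmm} \geq 4 - 1/25}$.
By~\eqref{eq:qdot} and ${2T_{\bn} \leq q_{\bn}/\mu}$, we get ${2J_{\bn} \leq 90}$.
Therefore:
\begin{equation}
    \dot{g}_{\bn,\bmm} \geq -\frac{52}{25} - 90 + 46\Big(4 - \frac{1}{25}\Big) - 90 = \frac{2}{25} > 0.
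\end{equation}

Finally, we show that ${H>0}$ on $\cQ$.
By~\eqref{eq:allABC}, the quantity ${2\mu\psi_{\bn} - \ReQU(\bn \cdot \bv) \geq 2(\mu-a_0)\psi_{\bn}}$ has a positive lower bound on ${\cQ \times \cN}$.
As ${\sigma \to 0}$, $q_{\bn}^2$ tends uniformly to ${\ReQU(\bn \cdot \bv)}$ on this set.
For small $\sigma$ we thus have ${2T_{\bn} > q_{\bn}/\mu}$ there.
All functions~\eqref{eq:convexfamily} are then positive, and Lemma~\ref{lem:softmin} applies.
\end{proof}

\begin{corollary} \label{cor:convex}
For every convex body, every dimension, and every norm, construction~\eqref{eq:convexfamily} retains the fraction $1/10$.
\end{corollary}

\begin{proof}
Use ${\cV(a) \subset \cA(a)}$, the scaling~\eqref{eq:scaling}, and Theorem~\ref{theo:convex} with ${a_0 = a/100}$.
\end{proof}

\begin{remark} \label{rem:filter}
Both CBFs yield locally Lipschitz safety filters that obey the input bound.
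Since~\eqref{eq:CBF} is strict, a partition of unity gives a smooth admissible controller $\bk_{\rm s}$ with ${A_{\rm s} = \dot{h}(\bx,\bk_{\rm s}) + \alpha h > 0}$ on $\cE$.
Let $\bk_{\rm d}$ be an admissible, locally Lipschitz desired controller, and put ${A_{\rm d} = \dot{h}(\bx,\bk_{\rm d}) + \alpha h}$.
Then:
\begin{equation}
    \bk = \bk_{\rm d} + \frac{\ReLU(-A_{\rm d})}{A_{\rm s} + \ReLU(-A_{\rm d})} (\bk_{\rm s} - \bk_{\rm d})
    \label{eq:filter}
\end{equation}
is admissible and achieves ${\dot{h} \geq -\alpha h}$.
It equals $\bk_{\rm d}$ wherever $\bk_{\rm d}$ already satisfies that inequality.
It is locally Lipschitz because $\nabla h$ is.
\end{remark}

\begin{remark}
The family~\eqref{eq:convexfamily} has a simple geometric meaning.
Set ${\sigma=\varepsilon=0}$ and keep the normals with ${\bn \cdot \bv>0}$.
For ${\by \in \Int\cY}$ and ${\bv \neq \bzero}$, $\tau$ is the time at which the ray ${\by+t\bv}$ leaves $\cY$.
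By~\eqref{eq:legendre}, the inequalities become:
\begin{equation}
    d(\by+t\bv) \leq \frac{\mu}{2} \min\big\{ 5t^2, (t+23\tau)^2 \big\}, \quad \forall t \geq 0.
\end{equation}
This involves distances along a single ray.
In contrast, the number of terms in~\eqref{eq:softmin} may grow with the dimension and as the boundary layer shrinks.
We do not bound that number.
\end{remark}

\subsection{Illustrative Example}

We compare the constructions on a narrowing lane with a small half-angle $\varphi$ and a Euclidean bound:
\begin{equation}
    \cY = \{ (\xi,\eta) : 0 \leq \xi \leq 1, \ |\eta| \leq (1-\xi)\tan\varphi \}.
\end{equation}
We examine the velocities allowed at ${\by = (1/2,0)}$.
The side walls have normals ${(\sin\varphi,\pm\cos\varphi)}$ and lie at distance $\frac{1}{2}\sin\varphi$ from this point.

\subsubsection{Backstepping CBF}
For any virtual controller, the CBF ${\psi - \|\bv-\bkappa\|^2/(2\mu)}$ allows a disk of velocities.
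By~\eqref{eq:allABC}, viable lateral velocities are $O(\sqrt{a\varphi})$, which bounds the radius of this disk.
Both ${(\pm\sqrt{a},0)}$ are viable, so the retained fraction is $O(\sqrt{\varphi})$.

\subsubsection{One ABC per Wall}
Take~\eqref{eq:ABC} for the distance to each wall, with ${\bkappa=\bzero}$ and a common $\mu$.
The velocity ${(\sqrt{\mu/\sin\varphi},0)}$ is allowed, and it is viable only if ${\mu \leq a\sin\varphi}$.
This is the corner conflict described in~\cite{breeden}.
For such $\mu$, the viable velocity ${(0,\sqrt{a\tan\varphi})}$ must be scaled by ${\lambda \leq \sqrt{\tan\varphi}}$.

\subsubsection{Straight-Line Braking}
A backup CBF~\cite{chen} that brakes along the current velocity requires ${\by + \|\bv\|\bv/(2a) \in \cY}$.
The velocity ${\frac{1}{2}(-\sqrt{a},\sqrt{a\tan\varphi})}$ is viable, as one may brake each component at the rate $a/2$.
After scaling by $\lambda$, straight braking moves the position sideways by at least ${\lambda^2\sqrt{\tan\varphi}/8}$.
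Hence ${\lambda = O(\varphi^{1/4})}$.

\subsubsection{Proposed Construction}
All three fractions vanish as ${\varphi \to 0}$.
By Corollary~\ref{cor:round}(a), construction~\eqref{eq:roundfamily} retains the fraction $0.84$ for every $\varphi$.

\subsection{Higher Relative Degree}

Theorems~\ref{theo:round} and~\ref{theo:convex} enclose states that pass the look-ahead test~\eqref{eq:lookahead}, which checks one future time at a time.
For longer integrator chains, no safe set can do this with a dimension-free factor, even if the test checks several times jointly.

\begin{theorem} \label{theo:three}
Let ${\ell \geq 3}$ and ${j \geq 1}$ be integers, let ${K \geq 1}$, and fix any norm on $\R^{j+2}$.
There are a polytope ${\cY \subset \R^{j+2}}$ and an initial state of ${\by^{(\ell)} = \bw}$ such that:
\begin{itemize}
    \item[(a)] for any $j$ nonnegative times, some input with ${\|\bw\| \leq 1}$ puts $\by$ in $\cY$ at those times;
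    \item[(b)] no input with ${\|\bw\| \leq K}$ keeps $\by$ in $\cY$ for all time.
\end{itemize}
\end{theorem}

\begin{proof}
Write ${\by = (\xi,\eta,\bz)}$.
Let ${\Delta \subset \R^j}$ be a simplex with vertices ${\bz_0=\bzero,\bz_1,\ldots,\bz_j}$ and barycentric coordinates ${\omega_0,\ldots,\omega_j}$.
For ${0<\delta \leq 1/j}$, put ${t_i = 1+i\delta}$ and ${L=\delta^{-3}}$.
Impose ${\bz \in \Delta}$ and:
\begin{equation}
    \omega_i(\bz) \leq \frac{4}{\delta^2} \Big( t_i^2 - 2t_i\frac{\xi}{L} + \frac{\eta}{L} \Big), \quad i = 0,\ldots,j.
    \label{eq:polytope}
\end{equation}
Choose the initial state whose zero-input response is ${(Lt,Lt^2,\bzero)}$.
This is possible because ${\ell \geq 3}$.

Let ${\chi : [0,\infty) \to [0,1]}$ be smooth, zero near $0$, and one on $[1/2,\infty)$.
Let $\phi$ be smooth and nondecreasing, with ${\phi(t)=t}$ on $[0,1]$ and $\phi$ constant on $[2,\infty)$.
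For ${T \geq 3}$, put ${\phi_T(t) = T\phi(t/T)}$.
The bounded curves ${\by_k = (L\phi_T, L\phi_T^2, \chi\bz_k)}$, ${k=0,\ldots,j}$, all have the chosen initial state.
The $\ell$th derivatives of their first two components are $O(LT^{2-\ell})$.
Taking $T$ large, we get ${\|\by_k^{(\ell)}\| \leq M}$ with $M$ independent of $\delta$.
Define $\cY$ by the constraints above and a box containing these curves.

Along $\by_k$, the right side of~\eqref{eq:polytope} is ${4(\phi_T-t_i)^2/\delta^2}$.
This is at least one outside the window ${|t-t_i|<\delta/2}$.
Inside that window, ${\omega_i=0}$ unless ${i=k}$.
So $\by_k$ lies in $\cY$ outside the $k$th window.
Any $j$ times miss one of the ${j+1}$ disjoint windows, which proves (a) with the bound $M$.

Suppose that an input with ${\|\bw\| \leq KM}$ is safe.
On $[0,2]$, $\by$ and $\dot{\by}$ differ from the zero-input response by amounts bounded independently of $\delta$.
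Then~\eqref{eq:polytope} gives ${\omega_i(\bz(t_i)) = O(\delta)}$, while ${\bz(t_i) - \bz(1) = O(\delta)}$.
Hence ${1 = \sum_i \omega_i(\bz(1)) = O(\delta)}$, which fails for small $\delta$.
Dividing all lengths by $M$ proves the theorem.
\end{proof}

For smooth selections from convex sets, Fefferman, Israel, and Luli~\cite{fefferman} prove that testing finitely many points at a time suffices, with a number and a factor that depend on the dimension.
Theorem~\ref{theo:three} shows that this dependence is present at relative degree three even for one fixed polytope.

\section{APPLICATION TO FRICTION-LIMITED VEHICLES}
\label{sec:application}

We now return to~\eqref{eq:system}, with a smooth output $\by(\bx)$ such that ${L_{\bg}\by = \bzero}$.
Its achievable accelerations form the set ${\mathcal{W}(\bx) = L_{\bff}^2\by(\bx) + L_{\bg}L_{\bff}\by(\bx)\,\cU(\bx)}$.

\begin{corollary} \label{cor:nonlinear}
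Suppose that for all $\bx$ in an open set $\cX$:
\begin{equation}
    \{\|\bw\| \leq a\} \subset \mathcal{W}(\bx) \subset \{\|\bw\| \leq b\}.
    \label{eq:sandwich}
\end{equation}
Let $h$ be a CBF from Theorem~\ref{theo:round} or~\ref{theo:convex}.
Then $h(\by(\bx),\dot{\by}(\bx))$ satisfies~\eqref{eq:CBF} at every ${\bx \in \cX}$ with ${(\by,\dot{\by}) \in \cE}$.
Moreover, if some solution from $\bx$ stays in $\cX$ with ${\by \in \cY}$ for all ${t \geq 0}$, then ${(\by,\sqrt{a/b}\,\dot{\by}) \in \cV(a)}$.
\end{corollary}

\begin{proof}
By the first inclusion, every input of~\eqref{eq:DI} is realized by an admissible $\bu$.
By the second, a safe solution implies ${(\by,\dot{\by}) \in \cV(b)}$.
Rescaling time gives the last claim.
\end{proof}

Thus, within $\cX$, the retained fractions are multiplied by $\sqrt{a/b}$.

Consider the kinematic bicycle studied in~\cite{gacsi}:
\begin{equation}
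    \dot{\xi} = v\cos\vartheta, \quad \dot{\eta} = v\sin\vartheta, \quad \dot{\vartheta} = \frac{v}{L}u_1, \quad \dot{v} = u_2,
\end{equation}
with position ${\by=(\xi,\eta)}$, heading $\vartheta$, speed $v$, and wheelbase $L$.
Its longitudinal and lateral accelerations are $u_2$ and $v^2u_1/L$.
We impose the friction circle:
\begin{equation}
    u_2^2 + (v^2u_1/L)^2 \leq a^2.
    \label{eq:friction}
\end{equation}
On ${\cX = \{v \neq 0\}}$,~\eqref{eq:sandwich} holds with ${b=a}$, so nothing further is lost.
The filter~\eqref{eq:filter} is implemented by:
\begin{equation}
    u_1 = \frac{L}{v^2}\, \bk \cdot (-\sin\vartheta,\cos\vartheta), \quad
    u_2 = \bk \cdot (\cos\vartheta,\sin\vartheta).
\end{equation}
This controller is locally Lipschitz and obeys~\eqref{eq:friction}.
From any state in the safe set, it keeps the vehicle in $\cY$ as long as ${v \neq 0}$.
Nonzero speed is also assumed in~\cite{gacsi}, and we do not model a steering limit.

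Outside an arbitrarily thin boundary layer, Corollary~\ref{cor:round} gives two guarantees.
On any bounded convex drivable area, the vehicle may use $84\%$ of every velocity from which any controller could keep it safe.
On an area with disjoint circular obstacles of radius at least $R$ in its interior, or on a ring road of inner radius $R$, it may use two thirds of every such velocity up to $\sqrt{aR/2}$.
These fractions do not depend on the number of obstacles or on how narrow the passages are.
For ${a = 8\,{\rm m/s^2}}$, the speed $\sqrt{aR/2}$ is ${4\,{\rm m/s}}$ when ${R=4\,{\rm m}}$ and ${20\,{\rm m/s}}$ when ${R=100\,{\rm m}}$.

\section{CONCLUSION}

We constructed CBFs that respect an acceleration bound and, outside an arbitrarily thin boundary layer, retain a fixed fraction of every viable velocity.
For convex bodies, the fraction $1/10$ holds in every dimension and norm.
For Euclidean bounds, larger fractions hold in low dimension, and they extend at moderate speed to Lipschitz sets of positive reach.
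The look-ahead test behind these results fails once the relative degree and the dimension are both at least three.
We have not optimized the fraction $1/10$.
It remains open whether nonconvex sets admit an explicit CBF with a dimension-free fraction.

\end{document}
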